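# The Worst-Case Cost of Rescaling Cross-Validated Bandwidths in Quantile Regression with Mixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rescaled cross-validation (RCV) selects bandwidths for a training sample and shrinks them before refitting on all $n$ observations. We determine what the shrinking can cost in local linear quantile regression with $p$ continuous regressors and one binary regressor. The training fraction has a limit in $(0,1)$, and a fine grid is searched, with continuous bandwidths up to $\bar h$ and a discrete bandwidth up to $\bar h^2$. For $\bar h$ between $n^{-1/(4+p)}$ and a small constant, the worst-case $L^2$ error of RCV over a class of twice differentiable quantile functions has exact order $\bar h^2$. Without rescaling, the error is uniformly $O_P(n^{-2/(4+p)})$. For $\bar h=1$, $p\ge2$ and any quantile other than the median, RCV is inconsistent on an open set of Gaussian quadratic models. For $p=1$, we construct a grid and a single distribution that satisfy all the conditions of Li, Li and Li (2021), yet give RCV an error of $n^{-1/3+o(1)}$ along a subsequence. Their optimality and uniform rate theorems therefore fail as stated.

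Keywords: Bandwidth selection, Discrete regressors, Hold-out validation, Lower bound, Quantile regression

JEL Classification: C13, C14, C21

## 1 Introduction

Cross-validation judges a smoother by its predictions, so it needs no formula for the bias. This is valuable when continuous and discrete regressors are smoothed together, because several sources of bias interact and the best bandwidths need not be small (c.f., Li and Racine, 2004; Hall, Li and Racine, 2007). Its drawback is computing time. A common remedy is to validate bandwidths for a smaller sample and convert them to the full sample by a power law (c.f., Marron, 1987; Yao and Tong, 1998; Hall and Robinson, 2009; Bhattacharya and Hart, 2016).

Li, Li and Li (2021), henceforth LLL, apply this remedy to local linear quantile regression with mixed data. Their Theorem 2.2 states that the RCV bandwidths are asymptotically optimal, and their Theorem 3.2 gives the estimator the uniform rate $n^{-2/(4+p)}\log^{1/2}n$. (We refer throughout to their manuscript of February 2020.) It is natural to ask whether these results extend to wider search ranges, or hold uniformly over a smoothness class. The difficulty is that the rescaled bandwidth has never been validated.

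Earlier work has identified milder problems. Loader (1999) criticizes selectors that rely on asymptotic bias expansions. Closest to our question, Savchuk and Hart (2016) study one-sided cross-validation, where the correct rescaling constant differs between smooth and nonsmooth functions. There, a wrong constant changes the risk by a constant factor. Our constructions instead use bandwidths at which the bias vanishes. Such bandwidths are known in density estimation at a single point (Hazelton, 1998; Sain and Scott, 2002), as is cancellation of the leading bias at saddle points (Terrell and Scott, 1992). We need cancellation at all evaluation points at once, and we must prove that validation finds it. We know of no earlier result in which rescaling destroys the rate or the consistency of a validated estimator.

In this paper we obtain three such results. They concern one binary regressor, a training fraction with a limit in $(0,1)$, and a box-shaped grid with largest continuous bandwidth $\bar h$. Each holds for every Lipschitz, symmetric probability kernel with support $[-1,1]$.

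First, for $\bar h$ between $n^{-1/(4+p)}$ and a small constant, the worst-case error of RCV over a class of twice differentiable models has order $\bar h^2$. This is the order of the largest bias the grid can produce. The unrescaled selector attains the standard rate $n^{-2/(4+p)}$ of Stone (1982) on the same class.

Second, when $\bar h=1$, $p\ge2$ and the quantile is not the median, RCV is inconsistent on an open set of quadratic models with Gaussian errors. On these models the unrescaled estimator converges almost at the parametric rate.

Third, for $p=1$, a polynomial loss occurs along a subsequence for one fixed distribution, with all of LLL's assumptions in force. We also give a simple safeguard that restores the uniform rate in the setting of the first result.

## 2 Local linear estimation and rescaled cross-validation

Let $(Y_i,X_i,Z_i)$, $i\le n$, be i.i.d., with $X_i\in[-1,1]^p$ and $Z_i\in\{0,1\}$. Fix $\tau\in(0,1)$. Let $F(\cdot|x,z)$ be the conditional distribution function of $Y$ and $Q(x,z)$ its $\tau$-quantile. Write $f_{xz}$ for the density of $(X,Z)$ and $f_e(\cdot|x,z)$ for the conditional density of $e=Y-Q(X,Z)$. For a fixed $\epsilon\in(0,1)$, put
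$$\mathcal D=[-1+\epsilon,1-\epsilon]^p,\qquad \|u\|^2=\sum_{z=0}^1\int_{\mathcal D}u(x,z)^2dx .$$

For smoothing parameters $\theta=(h,\lambda)$, let $H=h_1\cdots h_p$ and $\chi=\chi(\theta)=|h|^2+\lambda$. At an evaluation point $(x,z)$, define
$$W_i=\Big(1,\frac{X_{i1}-x_1}{h_1},\dots,\frac{X_{ip}-x_p}{h_p}\Big)^{\!\top},\qquad \pi_i=\mathbf K_h(X_i-x)\,\lambda^{|Z_i-z|},$$
where $\mathbf K_h(u)=\prod_jh_j^{-1}K(u_j/h_j)$ and $0^0=1$. Let $\psi(y)=\tau-\mathsf I\{y<0\}$ and $\rho_\tau(y)=y\psi(y)$. For $n'\le n$, the estimator $\widehat Q_{n',\theta}(x,z)$ is the first coordinate of a minimizer of $\sum_{i\le n'}\pi_i\rho_\tau(Y_i-W_i^\top\beta)$.

The first $m$ observations form the training sample. Let $\widehat\theta=(\widehat h,\widehat\lambda)$ minimize
$$\mathsf{CV}(\theta)=\frac1{n-m}\sum_{i>m}\rho_\tau\big(Y_i-\widehat Q_{m,\theta}(X_i,Z_i)\big)\mathsf I\{X_i\in\mathcal D\}$$
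over a fine grid
$$\mathcal H_m\subset[n^{-1/(3+p)},\bar h]^p\times[0,\bar h^2].\tag{2.1}$$
Here $\bar h=\bar h_n\le1$, and all ties are broken measurably. The rescaling map is
$$T(h,\lambda)=(\kappa h,\kappa^2\lambda),\qquad\kappa=(m/n)^{1/(4+p)}.$$
We compare LLL's estimator with the refitted hold-out estimator:
$$\widehat Q^{\rm RCV}=\widehat Q_{n,T\widehat\theta},\qquad\widehat Q^{\rm HO}=\widehat Q_{n,\widehat\theta}.$$

Following Guerre and Sabbah (2012), we define bias through the population fit. Let $\beta^*$ be the zero of
$$\Gamma(\beta)=\mathsf E[\pi_1W_1\psi(Y_1-W_1^\top\beta)],$$
and let $b_\theta(x,z)$ be its first coordinate minus $Q(x,z)$. Proposition C.1 shows that, for a fixed distribution and $\chi\to0$,
$$b_\theta=\sum_{j=1}^ph_j^2q_j+\lambda q_0^*+o(\chi),\tag{2.2}$$
where, with $\mu_2=\int u^2K(u)du$,
$$q_j=\frac{\mu_2}2\partial_j^2Q,\qquad q_0^*(x,z)=\frac{f_{xz}(x,1-z)\{\tau-F(Q(x,z)|x,1-z)\}}{f_{xz}(x,z)f_e(0|x,z)}.$$

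In place of $q_0^*$, LLL use the function $q_0$ in which the expression in braces is replaced by $f_e(0|x,1-z)\{Q(x,1-z)-Q(x,z)\}$. This linearizes $F$ across the gap between two cells, although that gap does not shrink. The unlinearized form parallels the bias of the inverse-CDF estimator in Li and Racine (2008).

With either formula, $T$ multiplies the leading bias by $\kappa^2$, which is the reason for rescaling. If the leading terms govern the risk, omitting $T$ multiplies the mean squared error by $(p\kappa^{-4}+4\kappa^p)/(p+4)$. For $p=1$ and $m=n/2$, this factor is about $1.045$.

## 3 Lower bounds with the RCV selected bandwidths

The class $\mathcal P(L)$ is defined in Appendix A. Its members satisfy LLL's distributional assumptions, including uniqueness of their optimal constants, with the relevant derivatives and densities bounded in terms of $L$. We write $\ell_n=(\log n/n)^{1/2}$, and "w.h.p." means with probability tending to one.

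THEOREM 3.1. *Suppose that Assumptions 1 and 2 hold. There is $L_0$ such that, for every $L\ge L_0$, there are $h_0,c,C>0$ with the following properties whenever $n^{-1/(4+p)}\le\bar h\le h_0$.*

*(i) With probability tending to one uniformly over $\mathcal P(L)$,*
$$\|\widehat Q^{\rm HO}-Q\|\le Cn^{-2/(4+p)},\qquad\|\widehat Q^{\rm RCV}-Q\|\le C\bar h^2.$$

*(ii) There is $P_{\bar h}\in\mathcal P(L_0)$, depending on $n$ only through $\bar h$ and having an analytic quantile function and design density, under which w.h.p.*
$$\|\widehat Q^{\rm RCV}-Q\|\ge c\bar h^2,\qquad\|\widehat Q^{\rm HO}-Q\|\le C\{(n\bar h^p)^{-1/2}+\ell_n\}.$$

Appendix B.1 contains the proof. The lower bound uses only that $T$ moves the bandwidths by a fixed proportion. It therefore also holds for $(h,\lambda)\mapsto(\kappa_1h,\kappa_2\lambda)$ with any fixed $(\kappa_1,\kappa_2)\in(0,1]^2$ other than $(1,1)$, so changing the exponents does not help.

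Within the stated range, RCV attains the rate $n^{-2/(4+p)}$ uniformly if and only if $\bar h=O(n^{-1/(4+p)})$. But so narrow a grid misses the optimal bandwidth in models with small curvature, such as $Y=\delta|X|^2+Z+N(0,1)$ with $\delta>0$ small. Hence no choice of $\bar h$ in this range gives both a uniform rate and asymptotic optimality at every model.

LLL's Assumption 5 permits $\bar h=n^{-1/6}/\log n$ when $p=1$, and $\bar h=n^{-1/(6+p)}/\log n$ when $p\ge2$. The worst-case errors are then $n^{-1/3}$ and $n^{-2/(6+p)}$, up to logarithms. In the second case, rescaling costs as much as two additional continuous regressors.

For a small constant $\bar h$, Theorem 3.1 gives inconsistency at a fixed distribution. The next result shows that inconsistency also occurs in familiar models, and survives perturbation of their quadratic coefficients.

THEOREM 3.2. *Suppose that Assumptions 1 and 2 hold with $\bar h=1$, $p\ge2$ and $\tau\ne1/2$. Let*
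$$Y=X^\top BX+Z+\mathcal E,$$
*where $X$ is uniform on $[-1,1]^p$, $Z$ is Bernoulli$(1/2)$, $\mathcal E$ is standard normal, and the three are independent. There is a nonempty open set of symmetric matrices $B$ for which the model belongs to some $\mathcal P(L)$ and, for constants $c,C>0$ depending on $B$, w.h.p.*
$$\|\widehat Q^{\rm RCV}-Q\|\ge c,\qquad\|\widehat Q^{\rm HO}-Q\|\le C\ell_n .$$

The proof is in Appendix B.2. The mechanism is particular to quantiles. A wider window shifts the distribution of the local residuals and also spreads it out, and away from the median these effects can cancel at a fixed bandwidth. Validation selects such a bandwidth, and rescaling leaves it. This grid violates LLL's requirement that all candidates tend to zero, so the theorem shows that their restrictions on the grid cannot simply be dropped. Our last example keeps all of them.

THEOREM 3.3. *Suppose that Assumptions 1 and 2 hold with $p=1$ and $n^{-1/5+\eta_0}\le\bar h\le n^{-1/6}$ for some $\eta_0>0$ and all large $n$. There are a fixed $P\in\mathcal P(L)$, for some $L$, and sample sizes $n_k\to\infty$ such that, for every $\eta>0$, w.h.p. along $n=n_k$,*
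$$\widehat h\ge c\bar h,\qquad\bar h^{2+\eta}\le\|\widehat Q^{\rm RCV}-Q\|\le C\bar h^2,\qquad\|\widehat Q^{\rm HO}-Q\|\le C(n\bar h)^{-1/2}.$$

This is proved in Appendix B.3. With $\bar h=n^{-1/6}/\log n$, every condition of LLL's Theorems 2.2 and 3.2 holds. Along the subsequence, however, $n^{1/5}\kappa\widehat h\to\infty$ and the $L^2$ error is $n^{-1/3+o(1)}$. Both of their conclusions fail, since the supremum norm dominates a multiple of the $L^2$ norm.

In this example the true leading bias in (2.2) vanishes along $\lambda=\mu_2h^2/2$, which the formula with $q_0$ does not detect. Stating the uniqueness condition with $q_0^*$ would exclude it. That correction would not exclude the examples in Theorems 3.1 and 3.2, which satisfy both versions of the condition.

The loss in Theorem 3.1 can be removed with one extra fit. Let $\widetilde Q=\widehat Q^{\rm RCV}$ if $\|\widehat Q^{\rm RCV}-\widehat Q^{\rm HO}\|\le\Lambda n^{-2/(4+p)}$, and let $\widetilde Q=\widehat Q^{\rm HO}$ otherwise.

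PROPOSITION 3.4. *In the setting of Theorem 3.1, let $\Lambda$ be sufficiently large in terms of $L$. Then $\|\widetilde Q-Q\|=O_P(n^{-2/(4+p)})$ uniformly over $\mathcal P(L)$. Moreover, $\widetilde Q=\widehat Q^{\rm RCV}$ w.h.p. under each fixed $P\in\mathcal P(L)$ for which $\chi(\widehat\theta)=O_P(n^{-2/(4+p)})$.*

The short proof is in Appendix B.4. Thus the safeguard leaves RCV unchanged wherever the conclusion of LLL's Theorem 2.2 holds.

## 4 Conclusion

Rescaling saves a constant factor when the leading bias governs the risk, but it forfeits the guarantee that validation provides. For the class and grids of Theorem 3.1, the worst-case error of RCV is set by the upper end of the search range. Our results are asymptotic and their constants may be small, so they do not measure the loss at moderate sample sizes. We have not determined whether the loss in Theorem 3.3 can occur along the full sequence of sample sizes.

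## Appendix A Assumptions

Constants $c,C>0$ may change from line to line. They may depend on $p,\tau,K,\epsilon,L$ and the constants in Assumption 2 and Condition R below, but not on $n$ or $\bar h$.

ASSUMPTION 1. *$K$ is a symmetric probability density, Lipschitz on $\mathbb R$, with support $[-1,1]$.*

ASSUMPTION 2. *$m/n\to\varpi\in(0,1)$. The grid $\mathcal H_m$ is nonrandom and has polynomially many points. Every point of the box in (2.1) is within $n^{-1/2}$ of the grid.*

The class $\mathcal P(L)$ consists of the distributions satisfying the next assumption.

ASSUMPTION 3. *(i) $f_{xz}$ is continuous with values in $[1/L,L]$.*

*(ii) $f_e(y|x,z)$ is jointly continuous and is continuously differentiable in $y$. Also $f_e\le L$, $|\partial_yf_e|\le L$ and $f_e(0|x,z)\ge1/L$.*

*(iii) $Q(\cdot,z)$ is twice continuously differentiable, with derivatives of orders $0,1,2$ bounded by $L$.*

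*(iv) With $v=\tau(1-\tau)(\int K^2)^p/\{f_e(0|\cdot)^2f_{xz}\}$, the function*
$$g(a,d)=\mathsf E\Big[\Big\{\Big(\sum_ja_j^2q_j+dq_0\Big)^2+\frac v{a_1\cdots a_p}\Big\}(X,Z)\,f_e(0|X,Z)\,\mathsf I\{X\in\mathcal D\}\Big]$$
*has a unique minimizer over $a_j>0$, $d\ge0$.*

Assumption 3 implies LLL's Assumptions 3 and 4, with weight function $\mathsf I\{x\in\mathcal D\}$, and part (iv) is their uniqueness condition. Part (iv) holds if $q_0,\dots,q_p$ are linearly independent on $\mathcal D\times\{0,1\}$. Indeed, $g$ is then strictly convex in $(a_1^2,\dots,a_p^2,d)$ and has compact sublevel sets. The same is true with $q_0^*$ in place of $q_0$.

LLL's Assumption 5(ii) requires, on the grid,
$$\frac{\log n}{nH}\ll\chi\ll\min\Big\{\frac1{n^{1/2}H},\Big(\frac{\log n}{nH}\Big)^{1/3}\Big\}.$$
On the box (2.1), $H\chi\ge n^{-(2+p)/(3+p)}$, $H\le\bar h^p$ and $\chi\le(p+1)\bar h^2$. So it suffices that $\bar h^{2+p}=o(n^{-1/2})$ and $\bar h^{6+p}=o(n^{-1})$. The rest of their Assumption 5 then follows from Assumption 2. This verifies the choices of $\bar h$ quoted in Section 3.

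## Appendix B Proofs of the main results

Put $r(\theta)=\|b_\theta\|+(nH)^{-1/2}$ and $J(\beta)=-\nabla\Gamma(\beta)$. Under Assumption 3, $J$ is positive semidefinite, bounded and Lipschitz. We use the following regularity condition.

**Condition R.** There is $c_0>0$ such that, for all $\theta\in(0,\bar h]^p\times[0,\bar h^2]$, $x\in\mathcal D$ and $z$, the map $\Gamma$ has a zero $\beta^*$ with $J(\beta^*)\succeq c_0I$, and $f_e(y|x,z)\ge c_0$ for $|y|\le|b_\theta(x,z)|+c_0$.

This zero is unique, because $-\Gamma$ is the gradient of a convex function. Proposition C.1 verifies Condition R for small $\bar h$. Proposition C.2 shows that it implies, w.h.p.,
$$\|\widehat Q_{n',\theta}-Q\|+\ell_n\asymp r(\theta)+\ell_n\quad\text{for }\theta\in\mathcal H_m\cup T\mathcal H_m,\ n'\in\{m,n\},\tag{B.1}$$
$$r(\widehat\theta)\le C\Big\{\min_{\mathcal H_m}r+\ell_n\Big\}.\tag{B.2}$$
We work on this event, with $n$ large. Since $H\le\chi^{p/2}$,
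$$\|b_\theta\|\ge c\chi(\theta)\quad\Longrightarrow\quad r(\theta)\ge c'n^{-2/(4+p)}.\tag{B.3}$$

**A family with explicit bias.** Let $V$ have a smooth, compactly supported density equal to $1$ near zero, with $\mathsf P(V\le0)=\tau$. Take continuous $w,\sigma:[-1,1]^p\to[1/2,2]$ and $R\in C^2$. Let $X$ have density proportional to $w\sigma$, let $Z$ be Bernoulli$(1/2)$, and let $X,Z,V$ be independent. With $\tau_0=\tau$ and $\tau_1=1-\tau$, set
$$Y=(2Z-1)\{A+R(X)\}+\sigma(X)V/\tau_Z .\tag{B.4}$$
Choose the constant $A$ so large that $(2Z-1)Y\ge1$ always. Then $Q=(2z-1)(A+R)$, and Assumption 3(i)–(iii) holds with $L$ depending only on $p,\tau,A$, the law of $V$ and a bound for $\|R\|_{C^2}$. Also,
$$q_0=-2(2z-1)(\tau_{1-z}/\tau_z)(A+R),\qquad q_0^*=-(2z-1)\sigma .$$

By Proposition C.1, $W^\top\beta^*=Q(X,z)+O(\chi)$ on the kernel window. For small $\bar h$, the flat density of $V$ and the separation of the cells therefore give
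$$\mathsf E[\psi(Y-W^\top\beta^*)|X,Z]=\begin{cases}\tau_z\{Q(X,z)-W^\top\beta^*\}/\sigma(X),&Z=z,\\-(2z-1)\tau_z,&Z\ne z.\end{cases}$$
Hence $\Gamma(\beta^*)=0$ is the normal equation for a local linear least squares fit to $(2z-1)(A+R-\lambda\sigma)$, with weight $\mathbf K_h(\cdot-x)w$. Writing $\mathcal S_{w,h}$ for that smoother, we obtain the exact identity
$$b_\theta(x,z)=(2z-1)\{\mathcal S_{w,h}(R-\lambda\sigma)(x)-R(x)\}.\tag{B.5}$$

Finally, let $\phi(t)=\int K(u)\cos(tu)du$ and $\Psi(t)=\{1/\phi(t)-1\}/t^2$. The function $\Psi$ is analytic near zero, with $\Psi(0)=\mu_2/2$. It is not constant, because $\phi$ is entire and $(1+\mu_2t^2/2)^{-1}$ is not.

### B.1 Proof of Theorem 3.1

(i) Proposition C.1 gives $\|b_\theta\|\le C\chi$. Apply (B.2) with a grid point nearest to $h_j=n^{-1/(4+p)}$, $\lambda=0$. This gives $r(\widehat\theta)\le Cn^{-2/(4+p)}$, and hence
$$r(T\widehat\theta)\le C\bar h^2+\kappa^{-p/2}r(\widehat\theta)\le C\bar h^2.$$
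Both claims follow from (B.1).

(ii) Choose $t_0>0$ such that, on $[0,2t_0]$, $\phi$ is strictly decreasing and at least $1/2$, and $\Psi$ is positive and strictly monotone. Put $h_*=\bar h/2$, $\omega=t_0/h_*$ and $\theta_*=(h_*,\dots,h_*,h_*^2)$. In (B.4), take $w=1$ and
$$\sigma(x)=1+\frac1{2p}\sum_j\cos\omega x_j,\qquad R(x)=\frac{|x|^2}{p\mu_2}-\frac1{2p\Psi(t_0)\omega^2}\sum_j\cos\omega x_j .$$
The $C^2$ norm of $R$ is bounded uniformly in $\omega\ge1$. The functions $\partial_1^2R,\dots,\partial_p^2R,A+R$ are linearly independent, so the model lies in a fixed $\mathcal P(L_0)$. Since $\Psi(t_0)\ne\mu_2/2$, independence also holds with $\sigma$ in place of $A+R$. This gives the version of Assumption 3(iv) with $q_0^*$.

Here $\mathcal S_{w,h}$ is convolution with $\mathbf K_h$, so (B.5) becomes
$$(2z-1)b_\theta=\frac{|h|^2}p-\lambda+\frac1{2p}\sum_j\phi(\omega h_j)\Big\{h_j^2\frac{\Psi(\omega h_j)}{\Psi(t_0)}-\lambda\Big\}\cos\omega x_j .$$
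If $h_0$ is small, $\omega$ is large and the Gram matrix of $1,\cos\omega x_1,\dots,\cos\omega x_p$ on $\mathcal D$ is uniformly positive definite. Thus
$$\|b_\theta\|\asymp D(\theta):=\Big|\frac{|h|^2}p-\lambda\Big|+\sum_j\Big|h_j^2\frac{\Psi(\omega h_j)}{\Psi(t_0)}-\lambda\Big| .$$
We have $D(\theta_*)=0$, and $D\le Cn^{-1/2}$ at a nearest grid point. By (B.2),
$$r(\widehat\theta)\le C\{(n\bar h^p)^{-1/2}+\ell_n\},\tag{B.6}$$
which with (B.1) proves the bound for $\widehat Q^{\rm HO}$.

Next we show that the cancellation is isolated. Consider any sequence of widths $\bar h$ and points $\theta\in(0,\bar h]^p\times[0,\bar h^2]$ with $D(\theta)/\chi(\theta)\to0$. Pass to a subsequence along which
$$\omega h_j\to t_j\in[0,2t_0],\qquad h_j^2/\chi\to v_j,\qquad\lambda/\chi\to v_0 .$$
Then $v_0=p^{-1}\sum_{j\ge1}v_j=1/(p+1)$ and $v_j\Psi(t_j)=v_0\Psi(t_0)$. In particular, every $v_j$ is positive. The ratio $t_j^2/v_j=\lim\omega^2\chi$ is the same for all $j\ge1$, and so is $t_j^2\Psi(t_j)=1/\phi(t_j)-1$. Therefore $t_1=\dots=t_p$, and then $v_1=\dots=v_p=v_0$. It follows that $\Psi(t_j)=\Psi(t_0)$, so $t_j=t_0$. Thus $\theta/\theta_*\to1$ coordinatewise.

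Let $\mathcal N$ be the set where every coordinate of $\theta/\theta_*$ is within $\eta$ of one. Fix $\eta$ so small that $T\mathcal N\cap\mathcal N=\emptyset$ for large $n$. The preceding paragraph shows that $\|b_\theta\|\ge c\chi$ outside $\mathcal N$, with $c$ independent of $\bar h$.

If $\widehat\theta\in\mathcal N$, then $\|b_{T\widehat\theta}\|\ge c\bar h^2$. If $\widehat\theta\notin\mathcal N$, then (B.3) and (B.6) force $\bar h\le Cn^{-1/(4+p)}$, and so $r(T\widehat\theta)\ge(n\bar h^p)^{-1/2}\ge c\bar h^2$. In both cases (B.1) gives the lower bound, since $\ell_n=o(\bar h^2)$. ■

### B.2 Proof of Theorem 3.2

Replacing $(Y,Z)$ by $(1-Y,1-Z)$ if necessary, assume $\tau<1/2$. Let $\Phi$ be the standard normal distribution function, so that $y_\tau=\Phi^{-1}(\tau)<0$. Let $U$ have density $\mathbf K(u)=\prod_jK(u_j)$, and put
$$S_h(u)=\sum_{i,j}B_{ij}h_ih_ju_iu_j,\qquad G(h)=\mathsf E\,\Phi(y_\tau-S_h(U))-\tau .$$
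Consider the open set of matrices satisfying
$$\min_jB_{jj}>0,\qquad\max_{u\in[-1,1]^p}|u^\top Bu|<|y_\tau|,\qquad G(\epsilon,\dots,\epsilon)>0 .$$
To see that it is nonempty, start from a small nonzero $B$ with zero diagonal. Then $\mathsf ES_h(U)=0$, and strict convexity of $\Phi$ on $(-\infty,0)$ gives $G(\epsilon,\dots,\epsilon)>0$. Now add a small positive diagonal.

For $B$ in this set, Assumption 3(i)–(iii) is clear. For (iv), fix $s=\sum_jB_{jj}a_j^2$. The AM–GM inequality determines the best $a$ uniquely. What remains is a positive definite quadratic form in $(s,d)$ plus a positive multiple of $s^{-p/2}$, which has a unique minimizer. This applies to both $q_0$ and $q_0^*$, since each is constant in $x$ and changes sign with $z$.

For $h\in[0,1]^p\setminus\{0\}$, the function $s\mapsto G(\sqrt s\,h)$ is strictly convex on $[0,1]$. It vanishes at zero, where its derivative is $-\Phi'(y_\tau)\mu_2\sum_jB_{jj}h_j^2<0$. Consequently $G(h_*)=0$ for some $h_*\in(0,\epsilon)^p$, and
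$$h\ne0,\ G(h)=0\quad\Longrightarrow\quad G(\kappa h)<0\ \text{ for }0<\kappa<1.\tag{B.7}$$

Write $\beta=\beta^T+v$, where $\beta^T=(Q,h_1\partial_1Q,\dots,h_p\partial_pQ)^\top(x,z)$. Up to a constant factor, $\Gamma$ equals
$$\sum_{z'}\lambda^{|z'-z|}\int\mathbf K(u)\binom1u\big\{\tau-\Phi\big(y_\tau+(1,u^\top)v-S_h(u)-z'+z\big)\big\}\prod_j\mathsf I\{|x_j+h_ju_j|\le1\}\,du .$$
This expression and its derivative in $v$ are jointly continuous for $x\in\mathcal D$ and $\theta$ in the closed cube $[0,1]^{p+1}$. The region of integration always contains an orthant of $[-1,1]^p$. So the expression is minus the gradient of a coercive convex function with positive definite Hessian, and its unique zero is continuous in $(x,\theta)$. Compactness gives Condition R, and $b_\theta$ extends continuously to the closed cube.

If the window lies inside $[-1,1]^p$, the symmetry $u\mapsto-u$ makes the slope part of that zero vanish. Then $b=b_\theta(x,z)$ solves
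$$\sum_{z'}\lambda^{|z'-z|}\{\mathsf E\,\Phi(y_\tau+b-S_h(U)-z'+z)-\tau\}=0.\tag{B.8}$$
This holds at $x=0$ for every $\theta$, and on all of $\mathcal D$ when $\max_jh_j\le\epsilon$.

Hence $b_{\theta_*}\equiv0$ at $\theta_*=(h_*,0)$. By the implicit function theorem, $\|b_\theta\|\le C|\theta-\theta_*|$ nearby. Now (B.2) gives $r(\widehat\theta)\le C\ell_n$, which with (B.1) proves the bound for $\widehat Q^{\rm HO}$.

At $z=0$, all the coefficients in (2.2) are positive constants. Thus $\|b_\theta\|\ge c\chi$ on a relatively open neighbourhood $\mathcal O$ of the origin. By (B.3), $\widehat\theta\notin\mathcal O$.

Suppose that $\theta\ne0$ and $\|b_\theta\|=0$. By continuity, $b_\theta(0,0)=b_\theta(0,1)=0$. Subtracting the two equations (B.8) gives $\lambda=0$, and then $G(h)=0$. By (B.7), $\|b_{T\theta}\|>0$.

The continuous function $\|b_\theta\|+\|b_{T\theta}\|$ is therefore bounded away from zero for $\theta\in[0,1]^{p+1}\setminus\mathcal O$ and $\kappa$ in a compact subset of $(0,1)$. As $\|b_{\widehat\theta}\|\le C\ell_n$, we conclude that $\|b_{T\widehat\theta}\|\ge c$. Apply (B.1). ■

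### B.3 Proof of Theorem 3.3

We use (B.4) with $R''=\sigma$ and $R(0)=R'(0)=0$. We first construct periodic $w$ and $\sigma$ whose bias nearly vanishes at one bandwidth, by a corrector expansion of the kind used in homogenization (Bensoussan, Lions and Papanicolaou, 1978). We then multiply such patterns at widely separated scales.

**Step 1: the bias functional.** For $y\in\mathbb R$, $t>0$ and $d\ge0$, let $M_j=\int u^jK(u)w(y+tu)du$ and
$$K_w(u)=K(u)w(y+tu)\frac{M_2-M_1u}{M_0M_2-M_1^2},$$
$$\mathcal B[w,\sigma](y;t,d)=\int K_w(u)\Big\{u^2\int_0^1(1-s)\sigma(y+tus)ds-d\,\sigma(y+tu)\Big\}du .$$
Since $\int K_w=1$ and $\int uK_w=0$, Taylor's formula and (B.5) give
$$b_\theta(x,z)=(2z-1)h^2\mathcal B[w,\sigma](x;h,\lambda/h^2).$$
The functional $\mathcal B$ is linear in $\sigma$, and it is unchanged when $w$ is multiplied by a positive constant. For $w$ bounded above and away from zero and $\sigma$ bounded, it is $C(1+d)$-Lipschitz in $(w,\sigma)$ for the supremum norm on $[y-t,y+t]$.

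Define the entire functions
$$\alpha(t)=\frac{1-\phi(t)}{t^2}-\frac{\mu_2}2\phi(t),\qquad\gamma(t)=\frac12\int(u^2-\mu_2)K(u)\cos(tu)du,$$
and let $w_\delta(y)=1+\delta\cos y$. For integers $l$, uniformly in $y$ and $t$,
$$\begin{aligned}\mathcal B[1,e^{il\cdot}](y;t,d)&=\{\alpha(lt)+(\mu_2/2-d)\phi(lt)\}e^{ily},\\ \mathcal B[w_\delta,1](y;t,d)&=\mu_2/2-d+\delta\gamma(t)\cos y+O(\delta^2).\end{aligned}\tag{B.9}$$
The first line is direct integration. For the second, $M_1$ and $M_3$ are $O(\delta)$, so $\int u^2K_{w_\delta}=M_2/M_0+O(\delta^2)$.

**Step 2: choice of frequency.** We have $\alpha=\phi(\Psi-\mu_2/2)\not\equiv0$. We claim that $\gamma/\alpha$ is not constant.

The function $\{1-\phi(t)\}/t^2$ is the Fourier transform of $K_2(u)=\int_0^1(s-|u|)_+K(s)ds$. If $\gamma=c_1\alpha$, uniqueness of Fourier transforms gives
$$K(u)\{u^2+(c_1-1)\mu_2\}=2c_1K_2(u).$$
Let $u$ maximize $K$ on $[1-\eta,1]$. Then $K(u)>0$, $u<1$ and $2K_2(u)\le K(u)(1-u)^2$. Hence $|u^2+(c_1-1)\mu_2|\le|c_1|(1-u)^2$. Letting $\eta\to0$ shows that the polynomial $u^2+(c_1-1)\mu_2$ has a double zero at $1$, which is impossible.

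A nonconstant meromorphic function that is real on the real axis is strictly monotone immediately to the right of zero. So we may choose $t_0>0$ such that $\alpha\ne0$ and $\gamma/\alpha$ is strictly monotone on $(0,2t_0]$. By avoiding a countable set, we also ensure $\alpha(lt_0)\ne0$ for all integers $l\ne0$. Put
$$\nu=-\gamma(t_0)/\alpha(t_0),\qquad\Delta=\gamma+\nu\alpha.$$
Then $t_0$ is the only zero of $\Delta$ in $(0,2t_0]$.

**Step 3: cancellation to any order.** We construct real trigonometric polynomials $s_j$ and numbers $d_j$ such that, for each $k$, as $\delta\to0$,
$$\sup_y\big|\mathcal B[w_\delta,\sigma_{\delta,k}](y;t_0,d_{\delta,k})\big|=O_k(\delta^{k+1}),\tag{B.10}$$
where $\sigma_{\delta,k}=1+\sum_{j=1}^k\delta^js_j$ and $d_{\delta,k}=\mu_2/2+\sum_{j=1}^k\delta^jd_j$.

The kernel $K_{w_\delta}$ is analytic in $\delta$ near zero, uniformly in $(y,u)$, and its Taylor coefficients are trigonometric polynomials in $y$. The functional in (B.10) vanishes at $\delta=0$. For $1\le j\le k$, its coefficient of $\delta^j$ has the form
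$$\mathcal Ls_j-d_j+F_j .$$
Here $\mathcal L$ multiplies $e^{ily}$ by $\alpha(lt_0)$, and $F_j$ is a trigonometric polynomial determined by the $s_i,d_i$ with $i<j$. Let $d_j$ be the mean of $F_j$ over a period, and let $s_j$ be the mean-zero solution of $\mathcal Ls_j=d_j-F_j$. This proves (B.10). By (B.9), $s_1=\nu\cos$ and $d_1=0$.

**Step 4: one fixed distribution.** For sample sizes $n_k$ to be chosen, put
$$h_k=\bar h_{n_k}/2,\qquad\omega_k=t_0/h_k,\qquad\delta_k=h_k^{1/k},$$
$$w(x)=\prod_{k\ge1}w_{\delta_k}(\omega_kx),\qquad\sigma(x)=\prod_{k\ge1}\sigma_{\delta_k,k}(\omega_kx).$$
For fixed $k$, $\delta_k\to0$ as $n_k\to\infty$. We can therefore choose the $n_k$ recursively so that:

- (a) $\|\sigma_{\delta_k,k}-1-\delta_k\nu\cos\|_{C^1}\le\delta_k^{3/2}$, $0\le d_{\delta_k,k}\le1$, and the left side of (B.10) at $\delta_k$ is at most $\delta_k^k=h_k$;
- (b) all partial products lie in $[1/2,2]$, and the products of the first $k-1$ factors have Lipschitz constants at most $\log n_k$;
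- (c) $\sum_{j>k}\delta_j\le h_k$.

Both products converge uniformly to continuous functions. The functions $A+R$ and $A+1+R$ cannot both be multiples of $\sigma$ on $\mathcal D$, since $\sigma$ and $R$ would then be constant there although $R''>0$. After increasing $A$ by one if necessary, Assumption 3(iv) holds. This defines $P$.

Let $n=n_k$. Write $\mathcal B_k=\mathcal B[w_{\delta_k},\sigma_{\delta_k,k}]$, and let $\sigma_{<k}$ be the product of the first $k-1$ factors of $\sigma$. On a kernel window, the earlier factors vary by $O(\bar h\log n)$ and the product of the later factors is $1+O(\bar h)$. By Step 1, for $h\le\bar h$ and $\lambda\le\bar h^2$,
$$(2z-1)b_\theta(x,z)=h^2\sigma_{<k}(x)\,\mathcal B_k(\omega_kx;\omega_kh,\lambda/h^2)+O(\bar h^3\log n).\tag{B.11}$$

**Step 5: selection and rescaling.** At $\theta=(h_k,d_{\delta_k,k}h_k^2)$, the bias is $O(\bar h^3\log n)$. By (a), $\mathcal B_k$ is Lipschitz in $(t,d)$ for bounded $d$, uniformly in $k$. Moving to a nearest grid point therefore changes the main term of (B.11) by $O(n^{-1/2})$. Since $\bar h\le n^{-1/6}$, both $\bar h^3\log n$ and $\ell_n$ are $o((n\bar h)^{-1/2})$. Thus (B.2) gives
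$$r(\widehat\theta)\le C(n\bar h)^{-1/2}.\tag{B.12}$$
This proves $\widehat h\ge c\bar h$ and, with (B.1), the bound for $\widehat Q^{\rm HO}$.

Consequently $\widehat t=\omega_k\widehat h$ lies in a fixed compact subset of $(0,2t_0]$, and $\widehat d=\widehat\lambda/\widehat h^2$ is bounded. Rescaling replaces $(\widehat t,\widehat d)$ by $(\kappa\widehat t,\widehat d)$. By (a) and (B.9), for bounded $d$,
$$\mathcal B_k(y;t,d)=A_0+A_1\cos y+O(\delta_k^{3/2}),$$
where $A_0=\mu_2/2-d$ and $A_1=\delta_k\{\Delta(t)+\nu\phi(t)A_0\}$.

For large $k$, $|A_0|+|A_1|\ge\delta_k|\Delta(t)|$. Also $\sigma_{<k}\ge1/2$, and the Gram matrix of $1,\cos\omega_kx$ on $\mathcal D$ is uniformly positive definite. Applying (B.11) at $\widehat\theta$ and $T\widehat\theta$ yields
$$\|b_{\widehat\theta}\|+\|b_{T\widehat\theta}\|\ge c\,\delta_k\bar h^2\{|\Delta(\widehat t)|+|\Delta(\kappa\widehat t)|-o(1)\}\ge c'\delta_k\bar h^2 .$$
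The last step uses compactness: $\Delta$ has only one zero in $(0,2t_0]$, and $\kappa$ stays away from $0$ and $1$.

Finally, $\delta_k\bar h^2=\bar h^{2+o(1)}$ dominates $(n\bar h)^{-1/2}$, because $\bar h\ge n^{-1/5+\eta_0}$. By (B.12), $\|b_{T\widehat\theta}\|\ge c\delta_k\bar h^2$, and (B.1) gives the lower bound. The upper bound is Theorem 3.1(i). ■

### B.4 Proof of Proposition 3.4

The first claim follows from Theorem 3.1(i) and the triangle inequality. For the second, (2.2) gives $b_{T\widehat\theta}=\kappa^2b_{\widehat\theta}+o_P(n^{-2/(4+p)})$. Hence, w.h.p.,
$$r(T\widehat\theta)\le Cr(\widehat\theta)+n^{-2/(4+p)}\le C'n^{-2/(4+p)},$$
where $C'$ depends on $P$ only through $L$. By (B.1), the two fits then differ by at most $\Lambda n^{-2/(4+p)}$. ■

## Appendix C Auxiliary results

PROPOSITION C.1. *For each $L$ there is $h_0\in(0,\epsilon)$ such that Condition R holds uniformly over $\mathcal P(L)$ when $\bar h\le h_0$. In that case $|\beta^*-\beta^T|\le C\chi$, where $\beta^T=(Q,h_1\partial_1Q,\dots,h_p\partial_pQ)^\top(x,z)$. For each fixed $P\in\mathcal P(L)$, (2.2) holds uniformly on $\mathcal D\times\{0,1\}$.*

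*Proof.* On the kernel window, $Q(X,z)-W^\top\beta^T=O(|h|^2)$. The other cell has total weight $O(\lambda)$. Hence $|\Gamma(\beta^T)|\le C\chi$.

For small $h_0$, Assumption 3 gives $J\succeq cI$ on a ball of fixed radius around $\beta^T$. Therefore $(\beta-\beta^T)^\top\Gamma(\beta)<0$ on the sphere $|\beta-\beta^T|=C'\chi$, for a large $C'$. The convex function with gradient $-\Gamma$ thus has a minimizer inside this sphere. The density bound in Condition R follows from $|b_\theta|\le C\chi$.

Since $J$ is Lipschitz, $\beta^*-\beta^T=J(\beta^T)^{-1}\Gamma(\beta^T)+O(\chi^2)$. Put $f=f_{xz}(x,z)f_e(0|x,z)$. For fixed $P$, uniform continuity gives $J(\beta^T)\to f\,\mathrm{diag}(1,\mu_2I)$. It also shows that the first coordinate of $\Gamma(\beta^T)$ is
$$f\frac{\mu_2}2\sum_jh_j^2\partial_j^2Q(x,z)+\lambda f_{xz}(x,1-z)\{\tau-F(Q(x,z)|x,1-z)\}+o(\chi).$$
This proves (2.2). ■

The next proof uses two forms of Talagrand's inequality, for averages of $n'\asymp n$ i.i.d. terms.

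**(T1)** Suppose a uniformly bounded, suitably measurable class of functions has uniform $L^2$ covering numbers at most $(Cn/\eta)^C$ at radius $\eta$, and second moments at most $s^2$, where $ns^2/\log n\to\infty$. For each $a>0$, with probability at least $1-n^{-a}$, all its centred averages are at most $C_as\ell_n$ in absolute value (Chernozhukov, Chetverikov and Kato, 2014, Theorem B.1).

**(T2)** Let $\bar\xi$ be an average of centred elements of a separable Hilbert space, with $\|\xi_i\|\le M$ and $\sup_{\|u\|\le1}\mathsf E\langle u,\xi_i\rangle^2\le s^2$. With probability at least $1-2e^{-t}$,
$$\big|\|\bar\xi\|-\mathsf E\|\bar\xi\|\big|\le\tfrac12\mathsf E\|\bar\xi\|+C\big(s\sqrt{t/n}+Mt/n\big)$$
(Bousquet, 2002; Klein and Rio, 2005).

PROPOSITION C.2. *Under Assumptions 1, 2 and 3(i)–(iii) and Condition R, (B.1) and (B.2) hold with probability tending to one, uniformly over distributions with the same $L$ and $c_0$.*

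*Proof.* Fix $\theta\in\mathcal H_m\cup T\mathcal H_m$ and $n'\in\{m,n\}$. Each bound below fails with probability $O(n^{-a})$ for an arbitrarily large $a$, so a union bound covers all $\theta$. Put $N=nH\ge cn^{3/(3+p)}$ and $\iota=(\log n/N)^{1/2}$, and let $\widehat\Gamma$ be the sample version of $\Gamma$.

*Linearization.* Each coordinate of $H\pi W\psi(Y-W^\top\beta)$ is a product of two bounded factors. One is $Cn$-Lipschitz in $x$, and the other is $\tau$ minus a half-space indicator. These functions and their differences therefore satisfy the covering condition of (T1).

Their second moments are $O(H)$. For differences with $|\beta-\beta'|\le C\iota$, the second moments are $O(H\iota)$, because $f_e\le L$. Thus, uniformly in $x,z,\beta$ and such $\beta'$,
$$|(\widehat\Gamma-\Gamma)(\beta)|\le C\iota,\qquad|(\widehat\Gamma-\Gamma)(\beta)-(\widehat\Gamma-\Gamma)(\beta')|\le C\iota^{3/2}.\tag{C.1}$$

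Almost surely, no affine function interpolates more than $p+1$ observations. The subgradient condition therefore gives $|\widehat\Gamma(\widehat\beta)|\le C/N$ for every minimizer $\widehat\beta$. Condition R and $J\succeq0$ give $|\Gamma(\beta)|\ge c\min(|\beta-\beta^*|,1)$. By the first bound in (C.1),
$$|\widehat\beta-\beta^*|\le C\iota.\tag{C.2}$$
The second bound then gives $\widehat\beta-\beta^*=J(\beta^*)^{-1}\widehat\Gamma(\beta^*)+O(\iota^{3/2})$. Hence, uniformly on $\mathcal D\times\{0,1\}$,
$$\widehat Q_{n',\theta}-Q=b_\theta+\bar\xi+o(N^{-1/2}),\tag{C.3}$$
where $\xi_i(x,z)$ is the first coordinate of $J(\beta^*)^{-1}\pi_iW_i\psi(Y_i-W_i^\top\beta^*)$.

*The stochastic term.* We have $\mathsf E\xi_i=0$ and $|\xi_i(x,z)|\le C\mathbf K_h(X_i-x)$. Also $|\psi|\ge\min(\tau,1-\tau)$, the first row of $J(\beta^*)^{-1}$ has norm at least $c$, and an orthant of each window lies in $[-1,1]^p$. It follows that
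$$\mathsf E\xi_i(x,z)^2\asymp H^{-1},\qquad\mathsf E\xi_i(x,z)^4\le CH^{-3}.$$
So $\mathsf E\bar\xi(x,z)^2\asymp N^{-1}$ and $\mathsf E\bar\xi(x,z)^4\le CN^{-2}$. Hölder's inequality gives $\mathsf E|\bar\xi(x,z)|\ge cN^{-1/2}$, and hence $\mathsf E\|\bar\xi\|\asymp N^{-1/2}$.

Next, $\|\xi_i\|\le CH^{-1/2}$, and Young's convolution inequality gives $\mathsf E\langle u,\xi_i\rangle^2\le C\|u\|^2$. By (T2) and Bernstein's inequality,
$$cN^{-1/2}-C\ell_n\le\|\bar\xi\|\le C(N^{-1/2}+\ell_n),\qquad|\langle b_\theta,\bar\xi\rangle|\le C\ell_n\|b_\theta\| .$$
Thus $\|b_\theta+\bar\xi\|$ is at least $\|b_\theta\|-C\ell_n$ and at least $\|\bar\xi\|-\|b_\theta\|$. It is also at most $\|b_\theta\|+\|\bar\xi\|$. Together with (C.3), these bounds prove (B.1).

*Validation.* We use the standard hold-out argument (c.f., Györfi et al., 2002, Chapter 7). Condition on a training sample for which the preceding bounds hold, and put $\zeta_\theta=\widehat Q_{m,\theta}-Q$. By (C.2) and Condition R, $|\zeta_\theta|\le|b_\theta|+c_0\le C$.

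Up to a term free of $\theta$, $\mathsf{CV}(\theta)$ is the average of
$$\{\rho_\tau(e_i-\zeta_\theta(X_i,Z_i))-\rho_\tau(e_i)\}\mathsf I\{X_i\in\mathcal D\}.$$
These variables are bounded and have variance at most $C\|\zeta_\theta\|^2$. Given $X_i=x\in\mathcal D$ and $Z_i=z$, their mean is
$$\int_0^{\zeta_\theta(x,z)}\!\!\int_0^sf_e(y|x,z)\,dy\,ds\asymp\zeta_\theta(x,z)^2 .$$
Their overall mean therefore has order $\|\zeta_\theta\|^2$. By Bernstein's inequality, the average differs from it by at most $C(\|\zeta_\theta\|\ell_n+\ell_n^2)$ throughout the grid. Consequently $\|\zeta_{\widehat\theta}\|\le C(\min_{\mathcal H_m}\|\zeta_\theta\|+\ell_n)$. Applying (B.1) with $n'=m$ proves (B.2). ■
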